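\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\com}{\operatorname{com}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dl}{\,\mathrm{d}\ell}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Gobs}{\Gamma_{\mathrm{obs}}}
\newcommand{\uobs}{u_{\mathrm{obs}}}

\begin{document}

\title{A short proof of the shape derivative formula for an open fault line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article gives a short proof of Dapogny's formula for the Fr\'echet derivative of a cost functional with respect to an open curve across which an elastic displacement, or a potential, has a prescribed jump. The adjoint stress is kept fixed in space while the curve moves. One pointwise identity then splits the variation of the cost into three terms, each of which is evaluated by Green's formula. The state is never differentiated with respect to the shape, and neither its second derivatives nor the traces of its gradient are used. The same argument covers conductivity and elasticity, and it extends to Lipschitz slip profiles and to boundary measurements.
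\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent In geophysics, a buried fault is commonly described as an open curve or surface across which the displacement of the rock jumps by a given slip. To locate it from measurements by a descent method, one needs the derivative of a cost functional with respect to the fault, including the contribution of its tips.

Aspri, Beretta, Lee and Mazzucato \cite{ABLM} obtained distributed and boundary expressions of the directional derivative of a surface misfit, by first constructing the material derivative of the displacement. More recently, Dapogny \cite{Dap} designed a body-fitted method for tracking open curves in the plane. The principal mathematical result of that mostly algorithmic work, \cite[Propositions E.2 and E.3]{Dap}, gives the Fr\'echet derivative of a general integral functional when the slip is a function of the normalized arc length. The proof outlined there differentiates the transported state by the implicit function theorem, eliminates its derivative with an adjoint state, and integrates the resulting volume form by parts. This last stage involves second derivatives of the state and one-sided traces of its gradient, and it leaves a remainder of volume and tangential integrals whose cancellation is not written out. It is carried out once for conductivity and once more for elasticity.

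The present article proves this result by a shorter route. We test the equation of the perturbed fault with the adjoint state itself, instead of a transported copy. The derivatives created by the change of variables then fall on the adjoint stress $\sigma$, which is of class $H^1$ across the fault and around its tips. They combine into
$$(\dv\sigma)\otimes\theta+\nabla^\perp(\sigma\theta^\perp),$$
where $\theta$ is the deformation. The first term completes a divergence coming from the cost, and the second one only sees the slip. No remainder is left to cancel, and the constitutive law plays no part in the calculation.

The tools are classical. Adding the state equation to the cost is the Lagrangian device of C\'ea \cite{Cea}. The fact that a continuity estimate for the state can replace its differentiability is taken from Ito, Kunisch and Peichl \cite{IKP}; see \cite{LS} for a related method. The above expression is a planar case of Cartan's formula, whose use in shape calculus was developed by Hiptmair and Li \cite{HL}. The pairing of a slip with an auxiliary stress goes back to Volterra \cite{Vol}, and the term in $\sigma\theta^\perp$ has the form of the Peach--Koehler force \cite{PK}. Our contribution is to combine them so that the boundary formula comes out directly.

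Section \ref{sec.set} states the result and Section \ref{sec.proof} proves it. Section \ref{sec.ext}, which is not needed for this proof, extends it to the data used in the numerical example of \cite{Dap}. Section \ref{sec.concl} concludes.

\section{The fault model and its shape derivative}\label{sec.set}

\subsection{Description of the model}

\noindent Let $D\subset\R^2$ be a bounded Lipschitz domain, and let $\partial D_D\subset\partial D$ be a nonempty finite union of closed arcs of positive length. States take values in $\R^m$, and the material law acts on $m\times2$ matrices by
$$A\xi=\gamma\xi\quad(\text{conductivity, } m=1),\qquad A\xi=\mu(\xi+\xi^T)+\lambda\operatorname{tr}(\xi)\I\quad(\text{elasticity, } m=2).$$
The coefficients may be Lipschitz functions on $\overline D$, with $\gamma,\mu,\lambda+\mu>0$. The operator $A$ is symmetric. By the inequalities of Poincar\'e and Korn, the form $a(v,w)=\int_DA\nabla v:\nabla w\dx$ is coercive on
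$$V=\{v\in H^1(D)^m:\ v=0\text{ on }\partial D_D\}.$$

The fault $\Gamma\subset D$ is a simple arc of class $\calC^2$, running from $c_0$ to $c_1$ and containing these endpoints. Its length is $|\Gamma|$, its length measure is $\mathrm{d}\ell$, and $s=s_\Gamma:\Gamma\to[0,1]$ is the arc length from $c_0$ divided by $|\Gamma|$. We write $y^\perp=(-y_2,y_1)$. The unit tangent is $\tau$, the normal is $n=\tau^\perp$, and the curvature is $\kappa=\dv_\Gamma n$, so that $\partial_\tau\tau=-\kappa n$. The jump across $\Gamma$ is $[v]=v^+-v^-$, where $n$ points towards the $+$ side.

Let $V_\Gamma$ be the space of those $v\in H^1(D\setminus\Gamma)^m$ that vanish on $\partial D_D$, and let $\|\cdot\|$ be its norm. Derivatives of functions that may jump are always taken off the fault. The space $V$ consists of the elements of $V_\Gamma$ without jump. Given a slip profile $g\in\calC^2([0,1];\R^m)$ with $g(0)=g(1)=0$, the state $u_\Gamma\in V_\Gamma$ is defined by
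\begin{equation}\label{eq.state}
[u_\Gamma]=g(s_\Gamma)\text{ on }\Gamma,\qquad a(u_\Gamma,w)=0\quad\text{for all }w\in V.
\end{equation}
For $j\in\calC^2(\overline D\times\R^m)$, the cost is
$$J(\Gamma)=\int_Dj(x,u_\Gamma)\dx.$$

\subsection{Statement of the result}

\noindent Let $\Gamma_\theta=(\Id+\theta)(\Gamma)$, where $\theta$ is small in the space $\calC^{1,\infty}(\R^2;\R^2)$ of bounded $\calC^1$ fields with bounded gradient. The shape derivative $J'(\Gamma)$ is the Fr\'echet derivative of $\theta\mapsto J(\Gamma_\theta)$ at $0$.

Write $u=u_\Gamma$ and $f=\nabla_uj(x,u)$. The adjoint state $p\in V$ and its stress $\sigma=A\nabla p$ are defined by
\begin{equation}\label{eq.adj}
\int_D(\sigma:\nabla w+f\cdot w)\dx=0\quad\text{for all }w\in V.
\end{equation}

\begin{theorem}[{\cite[Propositions E.2 and E.3]{Dap}}]\label{th.main}
The functional $J$ is shape differentiable at $\Gamma$, and
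\begin{equation}\label{eq.main}
J'(\Gamma)(\theta)=\int_\Gamma\Big(-[j(x,u)]-\frac{1}{|\Gamma|}\,\sigma\tau\cdot g'(s)+\kappa\Lambda\Big)\,\theta\cdot n\dl+\alpha_0\,(\theta\cdot\tau)(c_0)+\alpha_1\,(\theta\cdot\tau)(c_1).
\end{equation}
Here, with $\Gamma_{x,c_1}$ denoting the part of $\Gamma$ between $x$ and $c_1$,
$$b=\frac{1}{|\Gamma|}\,\sigma n\cdot g'(s),\qquad\alpha_0=\int_\Gamma(1-s)\,b\dl,\qquad\alpha_1=\int_\Gamma s\,b\dl,\qquad\Lambda(x)=\alpha_1-\int_{\Gamma_{x,c_1}}b\dl.$$
\end{theorem}

The product $\kappa\Lambda$ is the sum of the two curvature terms displayed in \cite{Dap}.

\section{Calculation of the shape derivative}\label{sec.proof}

\noindent We recall three elementary facts, then prove the theorem.

\subsection{A few facts from calculus}

\noindent\textit{Green's formula.} If $F\in W^{1,1}(D\setminus\Gamma)^2$ vanishes near $\partial D$, then
\begin{equation}\label{eq.green}
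\int_D\dv F\dx=-\int_\Gamma[F]\cdot n\dl.
\end{equation}
To see this, extend $\Gamma$ to a closed Lipschitz curve in $D$ and use the divergence theorem on each side.

\medskip
\noindent\textit{Lifting of a jump.} Fix a small $\rho>0$. For a Lipschitz function $h:\Gamma\to\R^m$ vanishing at $c_0$ and $c_1$, set
$$Eh\big(y+tn(y)\big)=(1-t/\rho)\,h(y)\quad\text{for }y\in\Gamma,\ 0<t<\rho,\qquad Eh=0\text{ elsewhere}.$$
This function is continuous off $\Gamma$, it vanishes near $\partial D$, and
\begin{equation}\label{eq.lift}
[Eh]=h,\qquad\|Eh\|_{W^{1,\infty}(D\setminus\Gamma)}\le C\|h\|_{W^{1,\infty}(\Gamma)}.
\end{equation}

\medskip
\noindent\textit{Composition.} If $\phi\in H^1(\R^d)$, then as $\e=\|\theta\|_{W^{1,\infty}}\to0$,
\begin{equation}\label{eq.comp}
\|\phi\circ(\Id+\theta)-\phi-\theta\cdot\nabla\phi\|_{L^2(\R^d)}=o(\e).
\end{equation}
Indeed, for $\phi\in\calC_c^\infty$ the function inside the norm equals $\int_0^1\theta\cdot\big(\nabla\phi\circ(\Id+t\theta)-\nabla\phi\big)\,\mathrm{d}t$. Its norm is $O(\e^2)$, and it is also at most $C\e\|\nabla\phi\|_{L^2}$ with $C$ independent of $\phi$. The general case follows by density.

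\subsection{Proof of Theorem \ref{th.main}}

\noindent Until Step 5, we assume that the second derivatives of $j$ are bounded. Then $f\in L^2(D)^m$, and the chain rule gives $j(x,u)\in W^{1,1}(D\setminus\Gamma)$. An $H^1$ solution of a strongly elliptic system with Lipschitz coefficients and $L^2$ right-hand side is locally $H^2$, see \cite[Chapter 4]{McL}. Since \eqref{eq.adj} is posed on the uncut domain, this yields
$$\sigma\in H^1_{\mathrm{loc}}(D)^{m\times2},\qquad\dv\sigma=f.$$
In particular, $\sigma$ has a single, square integrable trace on $\Gamma$.

Both $\Gamma_\theta$ and \eqref{eq.main} depend only on $\theta|_\Gamma$. After multiplication by a fixed cutoff function, we may thus assume that $\theta$ is supported in a fixed compact subset of $D$. Let $\e=\|\theta\|_{\calC^{1,\infty}}$ be small, so that $T=\Id+\theta$ is a diffeomorphism of $D$. All constants and remainders below are uniform in $\theta$.

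\medskip
\noindent\textit{Step 1: The transported state varies by $O(\e)$.}

The change of normalized arc length $\delta=s_{\Gamma_\theta}\circ T-s$ satisfies
\begin{equation}\label{eq.delta}
\delta(c_0)=\delta(c_1)=0,\qquad\partial_\tau\delta=\frac{|\tau+\partial_\tau\theta|}{|\Gamma_\theta|}-\frac1{|\Gamma|},\qquad\text{hence }\|\delta\|_{\calC^1(\Gamma)}\le C\e.
\end{equation}
The function $e_\theta=E\big(g(s+\delta)\big)\circ T^{-1}$ has the jump prescribed on $\Gamma_\theta$, so the Lax--Milgram theorem provides the unique state $u_{\Gamma_\theta}\in e_\theta+V$. Set $z=u_{\Gamma_\theta}\circ T-u\in V_\Gamma$. Its jump $h=g(s+\delta)-g(s)$ satisfies
\begin{equation}\label{eq.h}
\|h\|_{W^{1,\infty}(\Gamma)}\le C\e,\qquad h=g'(s)\,\delta+O(\e^2).
\end{equation}
For $w\in V$, we change variables in the equation $a(u_{\Gamma_\theta},w\circ T^{-1})=0$:
$$\int_D(A\circ T)\big(\nabla(u+z)(\nabla T)^{-1}\big):\big(\nabla w(\nabla T)^{-1}\big)\det\nabla T\dx=0.$$
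The coefficients of this form differ from those of $a$ by $O(\e)$, and $a(u,w)=0$. Therefore $|a(z,w)|\le C\e\|u+z\|\,\|w\|$. Taking $w=z-Eh\in V$ and using coercivity, we obtain
\begin{equation}\label{eq.stab}
\|z\|\le C\big(\|Eh\|+\e\|u\|+\e\|z\|\big).
\end{equation}
By \eqref{eq.lift} and \eqref{eq.h}, it follows that $\|z\|\le C\e$.

\medskip
\noindent\textit{Step 2: We expand the cost with the adjoint stress held fixed.}

The function $p$ is an admissible test function in \eqref{eq.state} for every fault. As $A$ is symmetric,
$$\int_D\sigma:\nabla u_{\Gamma_\theta}\dx=0\qquad\text{and}\qquad\int_D\sigma:\nabla u\dx=0.$$
We add the first integral to $J(\Gamma_\theta)$ and change variables. With $\com$ denoting the cofactor matrix, this gives
\begin{equation}\label{eq.exact}
J(\Gamma_\theta)=\int_Dj(x+\theta,u+z)\det\nabla T\dx+\int_D(\sigma\circ T)\com(\nabla T):\nabla(u+z)\dx.
\end{equation}
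In the plane, $\det\nabla T=1+\dv\theta+O(\e^2)$ and $\com(\nabla T)=\I+\com(\nabla\theta)$. By \eqref{eq.comp}, applied to a cutoff of $\sigma$,
$$(\sigma\circ T)\com(\nabla T)=\sigma+\dot\sigma+o(\e)\ \text{ in }L^2(D),\qquad\text{where }\dot\sigma=(\theta\cdot\nabla)\sigma+\sigma\com(\nabla\theta).$$
The key identity is
\begin{equation}\label{eq.cartan}
\dot\sigma=f\otimes\theta+\nabla^\perp(\sigma\theta^\perp),
\end{equation}
where $\nabla^\perp\psi$ is the matrix with columns $-\partial_2\psi$ and $\partial_1\psi$. To check it, let $\sigma_1,\sigma_2$ be the columns of $\sigma$, so that $f=\partial_1\sigma_1+\partial_2\sigma_2$ and $\sigma\theta^\perp=\theta_1\sigma_2-\theta_2\sigma_1$. The two columns of \eqref{eq.cartan} are then instances of the product rule:
\begin{align*}
\theta_1\partial_1\sigma_1+\theta_2\partial_2\sigma_1+\sigma_1\partial_2\theta_2-\sigma_2\partial_2\theta_1&=\theta_1f-\partial_2(\theta_1\sigma_2-\theta_2\sigma_1),\\
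\theta_1\partial_1\sigma_2+\theta_2\partial_2\sigma_2-\sigma_1\partial_1\theta_2+\sigma_2\partial_1\theta_1&=\theta_2f+\partial_1(\theta_1\sigma_2-\theta_2\sigma_1).
\end{align*}
We insert these expansions and Taylor's formula for $j$ into \eqref{eq.exact}. This yields
\begin{equation}\label{eq.three}
J(\Gamma_\theta)-J(\Gamma)=I_1+I_2+I_3+o(\e)+O(\|z\|^2),
\end{equation}
where the last term is $o(\e)$ by Step 1, and
\begin{gather*}
I_1=\int_D\big(j(x,u)\dv\theta+\nabla_xj(x,u)\cdot\theta+f\cdot(\nabla u\,\theta)\big)\dx,\\
I_2=\int_D(\sigma:\nabla z+f\cdot z)\dx,\qquad I_3=\int_D\nabla^\perp(\sigma\theta^\perp):\nabla u\dx.
\end{gather*}

\medskip
\noindent\textit{Step 3: We apply Green's formula to each term.}

The integrand of $I_1$ is $\dv(j(x,u)\theta)$, so \eqref{eq.green} gives
\begin{equation}\label{eq.I1}
I_1=-\int_\Gamma[j(x,u)]\,\theta\cdot n\dl.
\end{equation}
By \eqref{eq.adj}, we may replace $z$ with $Eh$ in $I_2$. The integrand becomes $\dv(\sigma^TEh)$, so by \eqref{eq.green} and \eqref{eq.h},
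\begin{equation}\label{eq.I2}
I_2=-\int_\Gamma\sigma n\cdot h\dl=-|\Gamma|\int_\Gamma b\,\delta\dl+o(\e).
\end{equation}
For $\psi\in\calC^\infty_c(D)^m$, the matrix $\nabla^\perp\psi$ is divergence free and $(\nabla^\perp\psi)n=\partial_\tau\psi$. Since $g(0)=g(1)=0$, formula \eqref{eq.green} with $F=(\nabla^\perp\psi)^Tu$ gives
$$\int_D\nabla^\perp\psi:\nabla u\dx=-\int_\Gamma\partial_\tau\psi\cdot g(s)\dl=\frac1{|\Gamma|}\int_\Gamma\psi\cdot g'(s)\dl.$$
The first and last members are continuous in $\psi$ for the $H^1(D)$ norm, so they also agree for $\psi=\sigma\theta^\perp\in H^1_0(D)^m$. As $\theta^\perp=(\theta\cdot\tau)n-(\theta\cdot n)\tau$ on $\Gamma$, we find
\begin{equation}\label{eq.I3}
I_3=\int_\Gamma b\,\theta\cdot\tau\dl-\frac1{|\Gamma|}\int_\Gamma\big(\sigma\tau\cdot g'(s)\big)\,\theta\cdot n\dl.
\end{equation}

\medskip
\noindent\textit{Step 4: We collect the curvature and endpoint terms.}

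By definition, $\partial_\tau\Lambda=b$, $\Lambda(c_0)=-\alpha_0$ and $\Lambda(c_1)=\alpha_1$. Moreover, $\Lambda$ has zero mean, because $\int_\Gamma\Lambda\,\partial_\tau s\dl=\alpha_1-\int_\Gamma s\,b\dl=0$. Constants therefore integrate to zero against $\Lambda$, and \eqref{eq.delta} gives
$$-|\Gamma|\int_\Gamma b\,\delta\dl=|\Gamma|\int_\Gamma\Lambda\,\partial_\tau\delta\dl=\frac{|\Gamma|}{|\Gamma_\theta|}\int_\Gamma\Lambda\big(|\tau+\partial_\tau\theta|-1\big)\dl=\int_\Gamma\Lambda\,\tau\cdot\partial_\tau\theta\dl+O(\e^2).$$
Since $\Lambda\,\tau\cdot\partial_\tau\theta+b\,\theta\cdot\tau=\partial_\tau(\Lambda\,\theta\cdot\tau)+\kappa\Lambda\,\theta\cdot n$, the sum of $I_2$ and the first integral in \eqref{eq.I3} equals
$$\alpha_0\,(\theta\cdot\tau)(c_0)+\alpha_1\,(\theta\cdot\tau)(c_1)+\int_\Gamma\kappa\Lambda\,\theta\cdot n\dl+o(\e).$$
With \eqref{eq.three}, \eqref{eq.I1} and \eqref{eq.I3}, this shows that $J(\Gamma_\theta)-J(\Gamma)$ differs by $o(\e)$ from the right-hand side of \eqref{eq.main}, which is a continuous linear form in $\theta$. The theorem is proved when $j$ has bounded second derivatives.

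\medskip
\noindent\textit{Step 5: No growth condition on $j$ is needed.}

Here only, we use the standard Meyers-type estimate for mixed problems on the uncut domain, see \cite[Theorem 6.2]{HJKR} and the earlier work \cite{HMW}. It states that there exist $q>2$ and $C$ such that, if $F\in L^q(D)^{m\times2}$ and $v\in V$ satisfies $a(v,w)=\int_DF:\nabla w\dx$ for all $w\in V$, then $\|v\|_{W^{1,q}(D)}\le C\|F\|_{L^q(D)}$.

Take $v=u_{\Gamma_\theta}-e_\theta$ and $F=-A\nabla e_\theta$. By \eqref{eq.lift} and the embedding $W^{1,q}(D)\subset L^\infty(D)$, there is $R$ such that $|u_{\Gamma_\theta}|\le R$ for all small $\theta$. Multiply $j$ by a smooth, compactly supported function of its second argument, equal to $1$ on the ball of radius $R+1$. This changes neither $J(\Gamma_\theta)$ nor \eqref{eq.main}, and it makes the second derivatives of $j$ bounded. \qed

\section{Application to the least-square reconstruction of a fault}\label{sec.ext}

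\noindent The numerical example in \cite[\S5.4]{Dap} features a misfit on a part $\Gobs$ of $\partial D$ and a slip profile with two corners. Neither falls under Theorem \ref{th.main}, but the same proof handles both.

\begin{proposition}
Let $g$ be Lipschitz with $g(0)=g(1)=0$, let $\uobs\in L^2(\Gobs)^m$, and set
$$J(\Gamma)=\int_Dj(x,u_\Gamma)\dx+\frac12\int_{\Gobs}|u_\Gamma-\uobs|^2\dl.$$
Then Theorem \ref{th.main} holds, provided $\int_{\Gobs}(u-\uobs)\cdot w\dl$ is added to the left-hand side of \eqref{eq.adj}.
\end{proposition}

\begin{proof}
Since $T=\Id$ near $\partial D$, the misfit adds $\int_{\Gobs}(u-\uobs)\cdot z\dl+O(\|z\|^2)$ to \eqref{eq.three}. We include this integral in $I_2$. The new adjoint equation still gives $\dv\sigma=f$, and it still allows us to replace $z$ with $Eh$, which vanishes on $\Gobs$. Hence $I_2=-\int_\Gamma\sigma n\cdot h\dl$ as before.

The $\calC^2$ regularity of $g$ was used only in \eqref{eq.h}. We replace these estimates with
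$$h=g'(s)\,\delta+o(\e)\quad\text{and}\quad\partial_\tau h=o(1)\qquad\text{in }L^2(\Gamma).$$
The first one is \eqref{eq.comp} for $d=1$, with $g$ and $\delta$ seen as functions of $s$ and extended by $0$; it suffices for \eqref{eq.I2}. The second one follows from $\partial_\tau h=g'(s+\delta)\,\partial_\tau(s+\delta)-g'(s)\,\partial_\tau s$, by approximating $g'$ in $L^2$ with continuous functions.

In view of \eqref{eq.three}, it remains to prove that $\|z\|^2=o(\e)$. The constant in \eqref{eq.stab} does not depend on the width $\rho$ of the lifting, and, uniformly for small $\rho$,
$$\|Eh\|^2\le C\big(\rho\,\|\partial_\tau h\|_{L^2(\Gamma)}^2+\rho^{-1}\|h\|^2_{L^2(\Gamma)}\big).$$
Using \eqref{eq.stab} with $\rho=M\e$ gives $\limsup_{\e\to0}\|z\|^2/\e\le C/M$ for every $M>0$, as required.
\end{proof}

\begin{remark}
For such profiles, one cannot proceed by differentiating the transported state in $V_\Gamma$. The jump of its derivative would be $g'(s)$ times the linearization of $\delta$. This function is in general discontinuous at a corner of $g$, and it then does not belong to $H^{1/2}(\Gamma)^m$.
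\end{remark}

\section{Conclusion and perspectives}\label{sec.concl}

\noindent The shape derivative with respect to an open fault follows from an energy estimate, the identity \eqref{eq.cartan} and Green's formula. The calculation also shows that the curvature and endpoint terms all come from one line tension $\Lambda$, the primitive of $b$ with zero mean.

Two situations are not treated here. The first one is that of open surfaces in three dimensions, where \eqref{eq.cartan} has a counterpart but a rule replacing the normalized arc length has to be chosen. The second one is that of slips which do not vanish at the tips, for which the state has infinite energy.

\end{document}
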